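# The minimax tail of the prediction error in quantile regression with functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear model for a conditional quantile of a scalar response given a random curve. We determine, up to constant factors, how small the probability of a prediction error larger than $t$ can be made, for all $t\le1$ at once. The response need not have a density. A single estimator, built from multiscale sign tests, attains the bound without knowing the order of smoothness of the coefficient, the law of the curves or the shape of the noise. For bounded curves, this gives the minimax rate in every $L^r$ loss, with a sharp transition to the rate $1/n$. Under the hypotheses of Cardot, Crambes and Sarda (2005), their rate $n^{-2p/(4p+1)}$ is replaced by the optimal rate $n^{-(2p+1)/(2p+2)}$.

**Key words.** Functional data, conditional quantiles, minimax rates, sign tests, adaptive estimation.

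## 1. Introduction

In many applications, a scalar $Y$ has to be predicted from a curve $X$, such as a spectrum or a daily record of pollution. When the prediction serves as an alarm threshold, the relevant target is a conditional quantile. It then matters how often the estimated threshold is far from the true one, and not only how far it is on average.

For the conditional mean, optimal prediction in the functional linear model is well understood (see Crambes, Kneip and Sarda, 2009, and Cai and Yuan, 2012). Cardot, Crambes and Sarda (2005) extended the regression quantiles of Koenker and Bassett (1978) to this setting. In their model, the conditional quantile of order $\alpha$ is

$$g_\alpha(X)=\langle\Psi_\alpha,X\rangle=\int_0^1\Psi_\alpha(s)X(s)\,ds. \tag{1}$$

They assume that $X$ is bounded, that $\Psi_\alpha$ is Hölder of order $p$, and that the conditional density is bounded below at the quantile. Their theorem gives the rate $n^{-2p/(4p+1)}$ for the mean squared prediction error of a penalized spline estimator.

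Sharp rates were obtained later. Kato (2012) uses principal components, with conditions on the eigenvalue spacings and on the expansion of $\Psi_\alpha$ in the eigenbasis. Li, Lu, Zhu and Lian (2021) obtain optimal prediction rates in a reproducing kernel Hilbert space, and Sang, Shang and Du (2022) develop inference in that framework. These rates concern quadratic losses and a regular conditional density.

We study the whole distribution of the prediction error. Let $P_X$ be the law of $X$ and put

$$G_\alpha(t)=P_X\{x:\ |\langle\widehat\Psi_\alpha-\Psi_\alpha,x\rangle|>t\}.$$

The density assumption is replaced by a one-sided condition: the conditional law puts mass at least of order $t^\gamma$ within distance $t$ on each side of the quantile, for some $\gamma\ge0$. For bounded curves, our main result reads

$$G_\alpha(t)\le\frac{C}{n\,t^{2\gamma+2/(2p+1)}}\qquad\text{for all }0<t\le1, \tag{2}$$

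with any prescribed confidence. There is no logarithmic factor, and the order is optimal at every $t$ where the bound is not trivial. We also obtain the optimal tail for smooth curves and for heavy-tailed curves. To our knowledge, (2) is new even in the regular case $\gamma=1$. For $\gamma<1$, it gives a mean squared error that is smaller, by a power of $n$, than the optimal one of the regular case.

The estimator is defined in section 2. The upper and lower bounds are stated in section 3 and discussed in section 4. Sections 5 and 6 contain the proofs.

## 2. Construction of the estimator

We observe independent copies $(X_i,Y_i)_{i\le n}$ of a pair $(X,Y)$ with values in $L^2([0,1])\times\mathbb R$. The norm of $L^2([0,1])$ is $\|\cdot\|$, and $\operatorname{dist}$ is the associated distance. The prediction semi-norm is given by $\|u\|_2^2=\mathbb E\langle u,X\rangle^2$.

Fix a degree $q\ge1$, a radius $L>0$ and a confidence parameter $\kappa\ge1$. Let $\mathcal S_k$ be the space of splines of degree $q$ on $k$ equal subintervals of $[0,1]$, which has dimension $k+q$. For $p>0$, set

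$$\mathcal F_p=\{u:\ \|u\|\le L,\ \operatorname{dist}(u,\mathcal S_k)\le Lk^{-p}\text{ for all }k\ge1\}.$$

These sets are compact, convex and symmetric, and $\mathcal F_p=\bigcap_{p'<p}\mathcal F_{p'}$.

We look for the smoothest function whose residuals have plausible signs. This principle has several antecedents. Selecting the simplest fit that passes a multiresolution test is the approach of Davies and Kovac (2001). Dümbgen and Johns (2004) use multiscale sign tests for median curves. Signs of residuals also underlie regression depth (Rousseeuw and Hubert, 1999) and the finite sample inference of Chernozhukov, Hansen and Jansson (2009). Our critical values are local Rademacher averages (see Bartlett, Bousquet and Mendelson, 2005).

Let $\phi(z)=\min\{1,(z-1)_+\}$, applied to vectors coordinatewise. For a vector $x$ and an integer $h\ge1$, let

$$N_h(x)=\sum_i\min(1,|x_i|^h).$$

This is a smoothed count of the large coordinates of $x$. In particular, $\phi(x)$ has at most $N_h(x)$ nonzero coordinates.

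The tests are indexed by vectors $\lambda=(j,l,l',h,p_1,p_2)$ of positive integers, and $|\lambda|$ is the sum of the entries. The weights of test $\lambda$ form the set

$$\mathcal W_\lambda=\big\{\phi(x):\ x=(2^j\langle v,X_i\rangle)_{i\le n},\ v\in2\mathcal F_{p_1/p_2},\ N_h(x)\le2^l\big\}.$$

Let $\xi_i$ be independent symmetric signs. For $I\subset\{1,\dots,n\}$, put

$$\mathcal R_\lambda(I)=\mathbb E_\xi\sup_{w\in\mathcal W_\lambda}\Big|\sum_{i\in I}\xi_iw_i\Big|.$$

Let $I_\lambda$ minimize $\mathcal R_\lambda(I)$ subject to $|I|\ge n-2^{l'}$. Thus a test may discard a few atypical curves. Its critical value is

$$\tau_\lambda=4\mathcal R_\lambda(I_\lambda)+2\sqrt{2^l(|\lambda|+\kappa)}.$$

All these objects depend on the curves only. A function $u$ is *accepted* if, for all $\lambda$ and all $w\in\mathcal W_\lambda$,

$$\sum_{i\in I_\lambda}w_i\big(\mathbf 1\{Y_i<\langle u,X_i\rangle\}-\alpha\big)\le\tau_\lambda,\qquad \sum_{i\in I_\lambda}w_i\big(\alpha-\mathbf 1\{Y_i\le\langle u,X_i\rangle\}\big)\le\tau_\lambda. \tag{3}$$

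Let $\widehat p$ be the supremum of the $p\in(0,q]$ for which $\mathcal F_p$ contains an accepted function. The sums in (3) are lower semicontinuous in $u$, so the accepted functions form a closed set. By compactness, $\mathcal F_{\widehat p}$ contains one of them, and **we take for $\widehat\Psi_\alpha$ any accepted function in $\mathcal F_{\widehat p}$**. If there is no such $p$, we set $\widehat\Psi_\alpha=0$.

## 3. Convergence results

Let $F_x$ be the conditional distribution function of $Y$ given $X=x$, and let $g_\alpha$ be as in (1). We use three hypotheses.

**(A.1)** There are $b\in(0,\infty]$, $\mu\ge0$, $C_0>0$ and subspaces $H_k$ of $L^2([0,1])$ with $\dim H_k<k$ such that

$$\big(\mathbb E\operatorname{dist}(X,H_k)^b\big)^{1/b}\le C_0k^{-\mu},\qquad k\ge1.$$

For $b=\infty$, the left side is an essential supremum.

**(A.2)** $\Psi_\alpha\in\mathcal F_p$ for some $p\in(0,q]$.

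**(A.3)** There are $a>0$ and $\gamma\ge0$ such that, for all $x$ in the support of $P_X$ and all $t\in(0,1]$,

$$F_x\big(g_\alpha(x)+t\big)\ge\alpha+at^\gamma,\qquad F_x\big((g_\alpha(x)-t)-\big)\le\alpha-at^\gamma.$$

For $\mu=0$, hypothesis (A.1) is simply a moment bound on $\|X\|$. Letting $t\to0$ in (A.3) shows that $g_\alpha(x)$ is a conditional $\alpha$-quantile. We define

$$\beta=\frac2{2p+2\mu+1},\qquad r_*=2\gamma+\beta,\qquad \pi_n(t)=\big(n\,t^{r_*}\big)^{-b/(b+\beta)},$$

where $b/(b+\beta)=1$ if $b=\infty$. The positive constants $c$ and $C$ depend only on $q,L,p,b,\mu,C_0,a,\gamma$, and may change from line to line.

**Theorem 1.** *Under (A.1)–(A.3), for every $n\ge1$, with probability at least $1-2e^{-\kappa}$,*

$$G_\alpha(t)\le C\Big(\pi_n(t)+\frac{\kappa}{n\,t^{2\gamma}}\Big)\qquad\text{for all }t\in(0,1].$$

*The same event serves for all levels $\alpha$ at which (A.2) and (A.3) hold with the given constants.*

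Both terms are necessary, even for nonlinear predictors $\tilde g$ that know $P_X$ and all the parameters.

**Theorem 2.** *Let $a\le\min(\alpha,1-\alpha)/6$ and $t\in(0,1]$. For a predictor $\tilde g$ computed from the sample, put $\tilde G=P_X\{|\tilde g-g_\alpha|\ge ct\}$, where $c$ is a sufficiently small constant.*

*(i) If $\pi_n(t)\le1$, there is a law satisfying (A.1)–(A.3) under which $\tilde G\ge\pi_n(t)/64$ with probability at least $1/7$.*

*(ii) If $\kappa\le nt^{2\gamma}$, there is such a law under which $\tilde G\ge\kappa/(2nt^{2\gamma})$ with probability at least $e^{-\kappa}/4$.*

**Corollary 1.** *Let $b=\infty$, $r>0$, $n\ge2$, and*

$$v_n(r)=\begin{cases}n^{-r/r_*}&\text{if }r<r_*,\\ n^{-1}\log n&\text{if }r=r_*,\\ n^{-1}&\text{if }r>r_*.\end{cases}$$

*Under (A.1)–(A.3), with probability at least $1-2e^{-\kappa}$,*

$$\int|\langle\widehat\Psi_\alpha-\Psi_\alpha,x\rangle|^r\,dP_X(x)\le C\kappa\,v_n(r).$$

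*Conversely, if $a\le\min(\alpha,1-\alpha)/6$, every predictor has $\int|\tilde g-g_\alpha|^r\,dP_X\ge c\,v_n(r)$ with probability at least $1/7$ under some law satisfying (A.1)–(A.3). Here $c$ and $C$ also depend on $r$.*

## 4. Some comments

(i) Cardot, Crambes and Sarda (2005) make four hypotheses. Their bound on $\|X\|$ is (A.1) with $b=\infty$ and $\mu=0$. Their Hölder condition gives (A.2) for $L$ large enough, by spline approximation (de Boor, 1978). Their density, continuous and bounded below at the quantile uniformly in $x$, gives (A.3) with $\gamma=1$. Their remaining hypothesis, injectivity of the covariance operator, is not needed here. Taking $\kappa=\log n$ and integrating the bound of theorem 1, we get

$$\mathbb E\|\widehat\Psi_\alpha-\Psi_\alpha\|_2^2\le C\Big(n^{-(2p+1)/(2p+2)}+\frac{\log^2n}{n}\Big)\le Cn^{-(2p+1)/(2p+2)}.$$

These authors point out that their theorem does not reach the rate $n^{-2p/(2p+1)}$ of Stone (1982). The rate above is faster, and section 6 shows that it is optimal under their four hypotheses.

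(ii) Suppose that $X$ is centered, that its covariance has eigenvalues $O(j^{-2\mu-1})$ with $\mu>0$, and that $\mathbb E\langle u,X\rangle^4\le c_4\|u\|_2^4$ for all $u$. The last condition holds for Gaussian curves. Then (A.1) holds with $b=2$. By the Paley–Zygmund inequality, $G_\alpha(t)<9/(16c_4)$ implies $\|\widehat\Psi_\alpha-\Psi_\alpha\|_2\le2t$. Theorem 1, with $\kappa=\log n$ and $t$ a large multiple of $n^{-1/r_*}$, then gives $\|\widehat\Psi_\alpha-\Psi_\alpha\|_2^2=O_P(n^{-2/r_*})$.

For $\gamma=1$, this exponent is $(2p+2\mu+1)/(2p+2\mu+2)$. It is familiar from Crambes, Kneip and Sarda (2009) and from the kernel approach, and we do not claim it as new. Theorem 1 says more than any mean squared error bound can. In the setting of (i), the optimal quadratic rate and Markov's inequality bound the probability of an error of fixed size by $n^{-(2p+1)/(2p+2)}$. The minimax order of this probability is $1/n$.

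(iii) Conditions like (A.3) appear in Knight (1998) for linear models and in Steinwart and Christmann (2011) for kernel methods. The case $\gamma>1$ allows a density that vanishes at the quantile. The case $0<\gamma<1$ corresponds to a peak, and $\gamma=0$ to an atom. No upper bound on the concentration is imposed.

For bounded curves and $\mu=0$, corollary 1 gives the minimax mean squared error

$$n^{-(2p+1)/(\gamma(2p+1)+1)}\qquad\text{when }\gamma>2p/(2p+1).$$

At $\gamma=2p/(2p+1)$ it is $n^{-1}\log n$. Below this value it is $1/n$, although the model is infinite dimensional.

(iv) The main step of the proof is lemma 2. It bounds a local Rademacher average without any dependence on the number of observations. General margin bounds of this kind lose powers of $\log n$ (see Srebro, Sridharan and Tewari, 2010), which would hide the distinction between the last two cases of corollary 1. We avoid this loss by localizing with $N_h$ and grouping the curves by leverage. The leverage bound adapts the determinant argument of Kiefer and Wolfowitz (1960). Combining such a reweighting with the dual Sudakov inequality follows an idea of Bourgain, Lindenstrauss and Milman (1989).

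(v) Our estimator is not the penalized spline estimator, and we have no polynomial time algorithm for it. It adapts to $p,b,\mu,C_0,a,\gamma$, but requires the upper bounds $L$ and $q$. Unlike Kato (2012), we do not treat discretely observed curves, or smoothness defined through the unknown eigenbasis.

## 5. Proof of theorem 1

For a vector $x$, we write $|x|_R$ for its $\ell_R$ norm. Besides symmetrization, Lévy's inequality and Dudley's chaining bound (see Ledoux and Talagrand, 1991), we use two known results.

**(T.1)** *Functional Hoeffding inequality* (Wainwright, 2019, theorem 3.26). Let $Z=\sup_f\sum_if_i(V_i)$, with independent $V_i$. Suppose that $f_i$ takes its values in an interval of length $c_{i,f}$, and that $\sum_ic_{i,f}^2\le v$ for all $f$. Then $P(Z>\mathbb EZ+2\sqrt{vz})\le e^{-z}$ for $z>0$.

**(T.2)** *Dual Sudakov inequality* (Pajor and Tomczak-Jaegermann, 1986). For any semi-norm $\mathcal N$ on a Euclidean space, the unit ball can be covered by at most $\exp\{C(\mathbb E\mathcal N(Z))^2/\delta^2\}$ $\mathcal N$-balls of radius $\delta$. Here $Z$ is standard Gaussian and $C$ is universal. In particular, let $R\ge2$, and let $(z_i)_{i\in J}$ be a finite family with $\|z_i\|\le\sigma$. Then $\{(\langle y,z_i\rangle)_{i\in J}:\|y\|\le1\}$ splits into at most $\exp(CR\sigma^2|J|^{2/R}/\delta^2)$ parts of $\ell_R$ diameter at most $\delta$.

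We say that $K\subset\mathbb R^M$ has *profile* $d(\cdot)$ if the following holds for every $s>0$. There are a subspace $V\subset\mathbb R^M$ and vectors $z_1,\dots,z_M$ in a Hilbert space such that

$$\dim V\le d(s),\qquad \|z_i\|^2\le s^2d(s),\qquad K\subset V+\{(\langle y,z_i\rangle)_{i\le M}:\|y\|\le1\}.$$

For $t\in(0,1]$ with $\pi_n(t)\le1$, put $T=\pi_n(t)^{-1/b}\ge1$ and $D=(T/t)^\beta$. The definition of $\pi_n$ gives

$$n\,\pi_n(t)\,t^{2\gamma}=D\ge t^{-\beta}. \tag{4}$$

Call an integer $j\ge1$ *relevant* if $t=2^{-j}$ satisfies $\pi_n(t)\le1$. In that case, (4) gives $j\le CD$. Finally, put $\bar p=p+\mu$, $\beta_1=2/(\bar p+1)$ and $\beta_2=2/(3\bar p+1)$, so that $0<\beta_2<\beta_1<2$. The next two lemmas are proved in sections 5.1 and 5.2.

**Lemma 1.** *Let $j$ be relevant and $t=2^{-j}$. There are a set $\mathcal X_j$ with $P(X\notin\mathcal X_j)\le C\pi_n(t)$, and positive integers $p_1,p_2\le CD$ with $p_1/p_2\le p$, which have the following property. For all $x_1,\dots,x_M\in\mathcal X_j$, the set*

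$$\{(\langle v,x_i\rangle/t)_{i\le M}:\ v\in2\mathcal F_{p_1/p_2}\}$$

*has profile $CD\max(s^{-\beta_1},s^{-\beta_2})$.*

**Lemma 2.** *Let $K\subset\mathbb R^M$ contain $0$ and have profile $d(s)=D\max(s^{-\beta_1},s^{-\beta_2})$, for some $D\ge1$. For integers $h\ge3$ and $m\ge1$,*

$$\mathbb E\sup_{x\in K,\ N_h(x)\le m}\Big|\sum_{i\le M}\xi_i\phi(x_i)\Big|\le C\sqrt{mD},$$

*where $C$ depends only on $\beta_1,\beta_2$ and $h$.*

From now on, $h=\lceil\max(3,2r_*)\rceil$. For $t\in(0,1]$, let

$$m_t=n\pi_n(t)+\kappa t^{-2\gamma}\ge1.$$

We have $m_{st}\le s^{-r_*}m_t$ for $s\le1$. When $\pi_n(t)\le1$, we also have $m_t=(D+\kappa)t^{-2\gamma}$. Our goal is to show that $nG_\alpha(t)\le Cm_t$.

We may write $Y_i=F_{X_i}^{-1}(U_i)$, where the $U_i$ are independent, uniform on $(0,1)$, and independent of the curves. Following Vapnik and Chervonenkis (1971), we introduce a second independent sample $X_{n+1},\dots,X_{2n}$.

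*Step 1: an event that does not depend on $\alpha$.* Let $\Omega$ be the event on which the three families of inequalities (5), (6) and (7) below hold.

The first family is, for all $\lambda$,

$$\sup_{z\in[0,1]}\ \sup_{w\in\mathcal W_\lambda}\Big|\sum_{i\in I_\lambda}w_i(\mathbf 1\{U_i\le z\}-z)\Big|\le\tau_\lambda. \tag{5}$$

Condition on the curves. By symmetrization, the mean of the left side is at most $2\mathbb E\sup_{z,w}|\sum_{i\in I_\lambda}\xi_iw_i\mathbf 1\{U_i\le z\}|$. Once the $U_i$ are ordered, the supremum over $z$ is a maximum of partial sums. By Lévy's inequality, the mean is thus at most $4\mathcal R_\lambda(I_\lambda)$. Since $\sum_iw_i^2\le2^l$, (T.1) shows that (5) fails with probability at most $e^{-|\lambda|-\kappa}$.

The second family concerns $B_j=\#\{i\le2n:X_i\notin\mathcal X_j\}$, for relevant $j$. As $\mathbb Ee^{B_j}\le e^{2\mathbb EB_j}$, we have, except with probability $e^{-j-\kappa}$,

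$$B_j\le2\mathbb EB_j+j+\kappa\le C_1m_t,\qquad t=2^{-j}, \tag{6}$$

where $C_1\ge2$ is a constant.

The third family is indexed by relevant $j$ and $l\ge1$. It states that

$$\sum_{i\le n}(\bar w_{n+i}-\bar w_i)\le C\sqrt{2^l(D+j+l+\kappa)} \tag{7}$$

whenever $\bar w_i=\phi(x_i)\mathbf 1\{X_i\in\mathcal X_j\}$, where $x=(2^j\langle v,X_i\rangle)_{i\le2n}$, $v\in2\mathcal F_p$ and $N_h(x)\le2^l$. The constraint on $v$ is unchanged when $X_i$ and $X_{n+i}$ are exchanged. Hence the supremum of the left side has the same law as $\sup\sum_i\xi_i(\bar w_{n+i}-\bar w_i)$. Given the curves, the latter has mean at most $C\sqrt{2^lD}$, by lemmas 1 and 2 applied to each half of the sample. Moreover, $\sum_i(\bar w_{n+i}-\bar w_i)^2\le2^l$. By (T.1), (7) fails with probability at most $e^{-j-l-\kappa}$.

Adding these probabilities gives

$$P(\Omega^c)\le\big[(e-1)^{-6}+(e-1)^{-1}+(e-1)^{-2}\big]e^{-\kappa}\le e^{-\kappa}.$$

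*Step 2: consequences of the tests.* We work on $\Omega$. Since $g_\alpha$ is a conditional quantile,

$$\mathbf 1\{Y_i<g_\alpha(X_i)\}\le\mathbf 1\{U_i\le\alpha\}\le\mathbf 1\{Y_i\le g_\alpha(X_i)\}.$$

By (5), $\Psi_\alpha$ is accepted. Therefore $\widehat p\ge p$, and $\widehat\Psi_\alpha-\Psi_\alpha\in2\mathcal F_p$. Put $\Delta_i=\langle\widehat\Psi_\alpha-\Psi_\alpha,X_i\rangle$ for $i\le2n$.

Let $t\le1$ and $i\le n$. If $\Delta_i>t$, then (A.3) gives

$$\mathbf 1\{Y_i<\langle\widehat\Psi_\alpha,X_i\rangle\}\ge\mathbf 1\{U_i\le\alpha+at^\gamma\}.$$

If $\Delta_i<-t$, it gives

$$\mathbf 1\{Y_i\le\langle\widehat\Psi_\alpha,X_i\rangle\}\le\mathbf 1\{U_i\le\alpha-at^\gamma\}.$$

Combining (3) and (5), we obtain

$$at^\gamma\sum_{i\in I_\lambda}w_i\le2\tau_\lambda \tag{8}$$

for every $w\in\mathcal W_\lambda$ that is supported in $\{i:\Delta_i>t\}$ or in $\{i:\Delta_i<-t\}$.

*Step 3: counting the errors at all scales.* Still on $\Omega$, let

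$$n_s=\#\{i\le2n:|\Delta_i|>s\},\qquad W=\max\Big(1,\sup_{0<s\le1}\frac{n_s}{m_s}\Big)\le2n.$$

We show that $W\le C$. For $t\le1$,

$$N_h(\Delta/t)=\int_0^1hs^{h-1}n_{st}\,ds\le Wm_t\int_0^1hs^{h-1-r_*}\,ds\le2Wm_t. \tag{9}$$

Let $j$ be relevant and $t=2^{-j}$. Take $p_1,p_2$ from lemma 1, and choose $l,l'$ with

$$2Wm_t\le2^l<4Wm_t,\qquad C_1m_t\le2^{l'}<2C_1m_t.$$

This defines an index $\lambda$. Since $j\le CD$ and $\log m_t\le C(D+\kappa)$, we have $|\lambda|\le C(D+\kappa)(1+\log W)$.

By (6), the set $\{i\le n:X_i\in\mathcal X_j\}$ competes in the definition of $I_\lambda$. Lemmas 1 and 2 then give $\mathcal R_\lambda(I_\lambda)\le C\sqrt{2^lD}$. Consequently, both $\tau_\lambda$ and the right side of (7) are at most

$$C\sqrt{Wm_t(D+\kappa)(1+\log W)}=Ct^\gamma m_t\sqrt{W(1+\log W)}.$$

Let $w=\phi(\Delta/t)$ or $w=\phi(-\Delta/t)$. By (9), the first $n$ coordinates of $w$ form an element of $\mathcal W_\lambda$, and (8) yields

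$$\sum_{i\le n}w_i\le2^{l'}+\frac{2\tau_\lambda}{at^\gamma}\le Cm_t\sqrt{W(1+\log W)}.$$

By (6), (7) and (9), a bound of the same form holds for $\sum_{i>n}w_i$. Since $\phi=1$ on $[2,\infty)$, we get

$$n_{2t}\le Cm_t\sqrt{W(1+\log W)}. \tag{10}$$

If $j$ is not relevant, then $m_t\ge n$ and (10) is trivial.

For $s\in(0,1]$, choose $t=2^{-j}$ with $j\ge1$ and $2t\le s<4t$. Then $n_s\le n_{2t}$ and $m_t\le4^{r_*}m_s$. Thus (10) gives $W\le C\sqrt{W(1+\log W)}$, and so $W\le C_2$ for a constant $C_2$.

*Step 4: removing the second sample.* Let $\Omega'$ be the event that $P(\Omega\mid(X_i,U_i)_{i\le n})>1/2$. By Markov's inequality, $P(\Omega')\ge1-2e^{-\kappa}$. Fix a first sample in $\Omega'$, a level $\alpha$ and $t\le1$.

The count $B=\#\{i>n:|\Delta_i|>t\}$ is binomial with mean $nG_\alpha(t)$. By step 3, $B\le C_2m_t$ with probability greater than $1/2$. If $nG_\alpha(t)>\max(8,2C_2m_t)$, Chebyshev's inequality would bound this probability by $4/(nG_\alpha(t))<1/2$. Hence $nG_\alpha(t)\le Cm_t$, which proves the theorem. ∎

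### 5.1 Proof of lemma 1

Put $\chi_k=\max(k/D,D/k)$ and

$$\mathcal X_j=\{x:\ \operatorname{dist}(x,H_k)\le C_0Tk^{-\mu}\chi_k^{\bar p/4}\text{ for }k=1,2,4,\dots\}.$$

If $b=\infty$, this set has probability one. Otherwise, Markov's inequality gives

$$P(X\notin\mathcal X_j)\le T^{-b}\sum_{k=1,2,4,\dots}\chi_k^{-b\bar p/4}\le C\pi_n(t).$$

Take $p_2=\lceil\log D+4/p\rceil$, $p_1=\lfloor pp_2\rfloor$ and $p'=p_1/p_2$. Then $0<p'\le p$, and $k^{p-p'}\le k^{1/p_2}\le e\chi_k^{\bar p/4}$ for all $k\ge1$.

Let $k$ be a power of two. Let $P_k$ and $Q_k$ be the orthogonal projectors on $\mathcal S_k$ and $H_k$. For $v\in2\mathcal F_{p'}$,

$$\langle v,x_i\rangle=\langle P_kv+Q_k(I-P_k)v,x_i\rangle+\langle(I-P_k)v,(I-Q_k)x_i\rangle.$$

The vector of the first terms lies in a fixed subspace of dimension at most $(q+2)k$. The second term, divided by $t$, equals $\langle y,z_i\rangle$ with $\|y\|\le1$ and $z_i=2Lk^{-p'}(I-Q_k)x_i/t$. Since $(T/t)^2=D^{2\bar p+1}$,

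$$\|z_i\|^2\le Cf(k),\qquad f(k)=D\max\{(D/k)^{\bar p},(D/k)^{3\bar p}\}.$$

For $s>0$, put $k_s=D\max(s^{-\beta_1},s^{-\beta_2})$. The function $f$ is decreasing on $(0,\infty)$, and $f(k_s)=s^2k_s$. If $k_s\ge1$, use the power of two $k\in[k_s,2k_s)$. If $k_s<1$, use $V=\{0\}$ and $z_i=2Lx_i/t$. As $H_1=\{0\}$, we then have $\|z_i\|^2\le Cf(1)\le Cf(k_s)$. In both cases, the definition of a profile holds with $d(s)=Ck_s$. ∎

### 5.2 Proof of lemma 2

Put $\zeta=1-\beta_1/2\in(0,1)$ and $R=4h/\zeta$. We need two more lemmas, proved in sections 5.3 and 5.4. In both, $K$ is as in lemma 2, $s>0$, and $m\ge1$ is an integer. The first serves to prove the second.

**Lemma 3.** *There are a set $S\subset\{1,\dots,M\}$ with $|S|\le m$, equal to $\{1,\dots,M\}$ if $m\ge M$, and vectors $(z_i')_{i\notin S}$ with $\|z_i'\|^2\le10s^2d(s)$, such that the following holds. If $x\in K-K$ and the $m$ largest of the $x_i^2$ have sum at most $ms^2$, then there is $y'$ with $\|y'\|\le1$ and $x_i=\langle y',z_i'\rangle$ for all $i\notin S$.*

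**Lemma 4.** *Let $E\subset K$ have $\ell_R$ diameter at most $2sm^{1/R}$, and suppose that $N_h(x/s)\le m$ for all $x\in E$. Then $E$ splits into at most $\exp(Cd(s))$ parts of $\ell_R$ diameter at most $sm^{1/R}$.*

Let $K_m=\{x\in K:N_h(x)\le m\}$. For $s\in2^{\mathbb Z}$, set

$$m(s)=m\max(1,s^{-h}),\qquad\delta_s=s\,m(s)^{1/R}.$$

Then $m(s)$ is an integer, $N_h(x/s)\le m(s)$ on $K_m$, and $\delta_{2s}\le2\delta_s$.

Choose a power of two $s_0>1$ with $d(s_0)<1$. At this scale $V=\{0\}$, so $|x_i|\le s_0$ for all $x\in K$. On $K_m$, this gives $\sum_i|x_i/s_0|^R\le N_h(x/s_0)\le m$. Hence $K_m$ has $\ell_R$ diameter at most $2\delta_{s_0}$.

Apply lemma 4 successively at the scales $s_0,s_0/2,\dots$, with $m(s)$ in place of $m$. Since $d(2s)\le2^{-\beta_2}d(s)$, the logarithms of the numbers of parts add up geometrically. At scale $s$, we obtain at most $\exp(Cd(s))$ parts of $K_m$, each of $\ell_R$ diameter at most $\delta_s$.

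Let $s\le1$, and let $x,x'$ belong to the same part. The vector $\phi(x)-\phi(x')$ has at most $2m$ nonzero coordinates. As $\phi$ is $1$-Lipschitz, Hölder's inequality gives

$$|\phi(x)-\phi(x')|_2\le(2m)^{1/2-1/R}\delta_s\le\sqrt{2m}\,s^{1-h/R}.$$

Also $|\phi(x)|_2\le\sqrt m$ on $K_m$. By Dudley's bound, the expectation in the lemma is at most

$$C\sqrt m\sum_{s=1,1/2,1/4,\dots}s^{1-h/R}\sqrt{d(s)}=C\sqrt{mD}\sum_{s=1,1/2,1/4,\dots}s^{3\zeta/4}\le C\sqrt{mD}.\qquad∎$$

### 5.3 Proof of lemma 3

We may assume $m<M$. Take $V$ and the $z_i$ from the profile at scale $s$, and work in the span of the $z_i$. Let $k=\dim V$, and let $e_1,\dots,e_M\in\mathbb R^k$ be the rows of a matrix whose columns form a basis of $V$. Put $f_i=(e_i,z_i)$. Every $x\in K-K$ can be written as $x_i=\langle\theta,f_i\rangle$, where $\theta=(\theta_0,y)$ and $\|y\|\le2$.

Let $\mathbf P$ be the projector on the second component. Among the weights $\nu_i\in[0,1/m]$ with $\sum_i\nu_i=1$, choose those that maximize the determinant of

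$$\mathbf C=\sum_i\nu_if_if_i^\top+s^2\mathbf P.$$

Equal weights are allowed and give a positive definite matrix. The optimal $\mathbf C$ is therefore positive definite. Let $S=\{i:\nu_i=1/m\}$, so that $|S|\le m$, and let $\ell_i=f_i^\top\mathbf C^{-1}f_i$.

If $i\notin S$ and $\nu_{i'}>0$, a small amount of weight can be moved from $i'$ to $i$. The derivative of $\log\det\mathbf C$ in this direction is $\ell_i-\ell_{i'}$, so $\ell_i\le\ell_{i'}$. Averaging over $i'$ gives

$$\ell_i\le\sum_{i'}\nu_{i'}\ell_{i'}=\operatorname{tr}(I-s^2\mathbf C^{-1}\mathbf P),\qquad i\notin S.$$

The second diagonal block of $\mathbf C^{-1}$ is $(\mathbf H+s^2I)^{-1}$, where $\mathbf H$ is a Schur complement satisfying $0\preceq\mathbf H\preceq\sum_i\nu_iz_iz_i^\top$. Hence, for $i\notin S$,

$$\ell_i\le k+\operatorname{tr}\big(\mathbf H(\mathbf H+s^2I)^{-1}\big)\le k+s^{-2}\max_{i'}\|z_{i'}\|^2\le2d(s).$$

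For $x$ as in the statement, the constraints on the weights give $\sum_i\nu_ix_i^2\le s^2$. Thus $\theta^\top\mathbf C\theta\le5s^2$. It remains to take $y'=\mathbf C^{1/2}\theta/(\sqrt5s)$ and $z_i'=\sqrt5s\,\mathbf C^{-1/2}f_i$. ∎

### 5.4 Proof of lemma 4

Let $x\in E-E$, and let $x_{(1)}\ge x_{(2)}\ge\dots$ be its ordered absolute coordinates, completed by zeros. For $0<\varepsilon\le1$, an element of $E$ has at most $m\varepsilon^{-h}$ coordinates of size at least $\varepsilon s$. So $x$ has at most $2m\varepsilon^{-h}$ coordinates of size at least $2\varepsilon s$. It follows that

$$x_{(i)}\le2s(2m/i)^{1/h}\qquad\text{for }i>2m.$$

The diameter bound and Hölder's inequality give $\sum_{i\le2m}x_{(i)}^2\le8ms^2$. Since $h\ge3$, summation yields, for every integer $l\ge0$,

$$\sum_{i\le2^lm}x_{(i)}^2\le8ms^2+24ms^2\,2^{l(1-2/h)}\le2^lm\,s_l^2,\qquad s_l=6s\,2^{-l/h}.$$

Apply lemma 3 with $(s_l,2^lm)$, and call the resulting set $S_l$. The coordinates are partitioned into $S_0$ and the blocks

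$$J_l=S_{l+1}\setminus(S_0\cup\dots\cup S_l),\qquad l\ge0.$$

Only finitely many blocks are nonempty, and $|J_l|\le2^{l+1}m$. Put $\delta=sm^{1/R}$ and fix $x^0\in E$.

The block $J_l$ is disjoint from $S_l$. The restriction of $E-x^0$ to $J_l$ is therefore contained in a set of the form considered in (T.2), with

$$\sigma^2=10s_l^2d(s_l)\le C2^{-2\zeta l/h}s^2d(s)=C2^{-8l/R}s^2d(s).$$

By (T.2), $E$ splits into at most $\exp(C2^{-4l/R}d(s))$ parts whose restrictions to $J_l$ have $\ell_R$ diameter at most $2^{-l/R}\delta/4$. The common refinement of these partitions has at most $\exp(Cd(s))$ parts. Outside $S_0$, each part has diameter at most $(\sum_l2^{-l})^{1/R}\delta/4\le\delta/2$.

On $S_0$, use the profile at scale $s$ to write each element of $E$ as $v+(\langle y,z_i\rangle)_i$, with $v\in V$. Since $|S_0|\le m$, (T.2) splits the second components into at most $\exp(Cd(s))$ parts of diameter at most $\delta/4$. Within one part, the restrictions of the $v$ to $S_0$ form a set of diameter at most $3\delta$ in a space of dimension at most $d(s)$. A comparison of volumes splits this set into at most $\exp(Cd(s))$ parts of diameter at most $\delta/4$.

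We have thus split $E$ into parts of diameter at most $\delta/2$ on $S_0$. Intersecting with the previous partition proves the lemma. ∎

## 6. Proofs of theorem 2 and corollary 1

The lower bounds use Assouad's method and standard testing inequalities (see Tsybakov, 2009, chapter 2).

### 6.1 Proof of theorem 2

*The responses.* Let $V$ be a symmetric random variable with $P(|V|\le z)=z^\gamma$ for $0<z\le1$. Thus $V=0$ if $\gamma=0$. Write $\mathcal L$ for a law and $\mathcal U$ for a uniform law. For $0<s\le1/4$, put $\eta=a(2s)^\gamma$ and

$$P_s^\pm=2a\,\mathcal L(V+s)+2a\,\mathcal L(V-s)+(\alpha-2a\mp\eta)\,\mathcal U[-3,-2]+(1-\alpha-2a\pm\eta)\,\mathcal U[2,3].$$

For $0<z\le1$, adding the contributions of the components gives

$$P_s^\pm(Y\le\pm s+z)\ge(\alpha-2a\mp\eta)+(a\pm\eta)+a(1+z^\gamma)=\alpha+az^\gamma,$$

$$P_s^\pm(Y<\pm s-z)\le(\alpha-2a\mp\eta)+(a\pm\eta)+a(1-z^\gamma)=\alpha-az^\gamma.$$

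So $P_s^\pm$ satisfies (A.3) with quantile $\pm s$. The two laws differ only through the weights of the uniform components, which are at least $3a$. Their $\chi^2$ divergence, and hence their Kullback divergence, is at most $8\eta^2/(3a)\le(2s)^{2\gamma}$ in either order.

*The curves.* Take an orthonormal wavelet $\psi$ of class $C^{q+1}$ supported in $[0,2^{j_0-1}]$, for some $j_0\ge1$ (Daubechies, 1992). The functions

$$e_{ji}=2^{(j+j_0)/2}\psi(2^{j+j_0}\cdot-i),\qquad j\ge0,\quad0\le i<2^j,$$

are orthonormal in $L^2([0,1])$. Let $H_k$ be spanned by those with $2^{j+1}\le k$, so that $\dim H_k<k$.

Suppose $\pi_n(t)\le1$. With $T$ and $D$ as in (4), choose $j\ge0$ such that $2^j\le D<2^{j+1}$. Put $x_i=C_0T2^{-(j+1)\mu}e_{ji}$. Let $X$ take each of the values $\pm x_i$ with probability $2^{-j}\pi_n(t)/8$, and the value $0$ otherwise. If $k\ge2^{j+1}$, then $X\in H_k$. If $k<2^{j+1}$, then $(\mathbb E\|X\|^b)^{1/b}\le C_0k^{-\mu}$. So (A.1) holds.

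*The coefficients.* Let $c\le1/4$. For signs $\omega_i$, set

$$\Psi^\omega=ct\sum_i\omega_ix_i/\|x_i\|^2.$$

Given $X=\pm x_i$, the law of $Y$ is $P_{ct}^+$ or $P_{ct}^-$, according to the sign of $\langle\Psi^\omega,X\rangle$. Given $X=0$, it is $P_{1/4}^+$ translated by $-1/4$. Then (A.3) holds.

We have $t/T\le2^{-j(p+\mu+1/2)}$, and the supports of the $e_{ji}$ at a given level have bounded overlap. Hence the derivative of $\Psi^\omega$ of order $m\le q+1$ is bounded by $Cc\,2^{j(m-p)}$. Spline approximation gives

$$\|\Psi^\omega\|\le Cc\,2^{-jp},\qquad\operatorname{dist}(\Psi^\omega,\mathcal S_k)\le Cc\,2^{-jp}\min\{1,(2^j/k)^{q+1}\}. \tag{11}$$

Thus (A.2) holds for $c$ small enough.

*Proof of (i).* If two sign vectors differ in one coordinate, the Kullback divergence between the laws of the sample is at most

$$n2^{-j}\pi_n(t)t^{2\gamma}/4=2^{-j}D/4\le1/2.$$

Draw $\omega$ uniformly. By Pinsker's inequality, any guess of $\omega_i$ is wrong with probability at least $1/4$. Guessing by the sign of $\tilde g(x_i)$ shows that $|\tilde g(x_i)-g_\alpha(x_i)|\ge ct$ with probability at least $1/4$.

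Let $A$ be the proportion of indices $i$ for which this inequality holds. Then $0\le A\le1$ and $\mathbb EA\ge1/4$, so $P(A\ge1/8)\ge1/7$. This last bound also holds for some fixed $\omega$. Since $\tilde G\ge A\pi_n(t)/8$, (i) follows.

*Proof of (ii).* Use the same construction with $j=0$ and $T=1$, giving each of $\pm x_0$ the probability $\kappa/(2nt^{2\gamma})$. The hypotheses still hold. The two laws of the sample have Kullback divergence at most $\kappa$. By the Bretagnolle–Huber inequality, under one of them the sign of $\tilde g(x_0)$ is wrong with probability at least $e^{-\kappa}/4$. This proves (ii). ∎

We can now justify the optimality asserted in comment (i). Take $(b,\mu,\gamma)=(\infty,0,1)$ and $t=n^{-1/r_*}$ in the first construction. The curves are centered and bounded. The derivative bounds place $\Psi^\omega$ in a fixed Hölder ball of order $p$. The conditional density of $Y-g_\alpha(X)$ equals $2a$ on $[-1/2,1/2]$.

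To make the covariance injective, move mass $1/(56n)$ from $X=0$ to a centered law on the ball of radius $C_0$ with injective covariance, keeping the same error law. The law of the sample changes by at most $1/56$ in total variation. A mean squared error of order $n^{-(2p+1)/(2p+2)}$ therefore remains unavoidable, with probability at least $1/8$.

### 6.2 Proof of corollary 1

When $b=\infty$, theorem 1 gives $G_\alpha(t)\le C\kappa\min\{1,(nt^{r_*})^{-1}\}$ for $t\le1$. Moreover, $|\langle\widehat\Psi_\alpha-\Psi_\alpha,X\rangle|\le2LC_0$. The loss is thus at most

$$\int_0^1rt^{r-1}G_\alpha(t)\,dt+(2LC_0)^rG_\alpha(1)\le C\kappa\,v_n(r).$$

For the converse, apply theorem 2 (i) with $t=n^{-1/r_*}$ if $r<r_*$, and with $t=1$ if $r>r_*$.

For $r=r_*$, we superpose the constructions for $t_j=2^{-j/\beta}$, over all $j\ge0$ with $\pi_n(t_j)\le1$. The scale $t_j$ uses wavelet level $j$, and there are at least $c\log n$ such scales. The numbers $\pi_n(t_j)$ grow with ratio at least $2$, so the nonzero curves have total probability at most $1/2$. Hypothesis (A.1) holds with the same spaces $H_k$.

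Take for $\Psi_\alpha$ the sum of the coefficients of all these levels. Since $0<p<q+1$, the bounds (11) sum to at most $Cc$ and $Cc\,k^{-p}$. So (A.2) holds for $c$ small enough.

By orthogonality, each sign affects the response only at its own pair of curves. The preceding argument then gives $\mathbb EA_j\ge1/4$ for the proportion $A_j$ of errors at level $j$. Hence, for some fixed signs, the average of the $A_j$ is at least $1/8$ with probability at least $1/7$. On this event,

$$\int|\tilde g-g_\alpha|^{r_*}dP_X\ge\sum_j(ct_j)^{r_*}\frac{\pi_n(t_j)}8A_j=\frac{c^{r_*}}{8n}\sum_jA_j,$$

which is at least a constant multiple of $n^{-1}\log n$. ∎
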